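# The Price of Traffic Obliviousness in Routing Attacks on Network Overload

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well an adversary who has hijacked $k$ nodes can minimize a network's no-loss throughput without knowing where the traffic enters. We use the static single-destination model of Wu and Modiano, assume that no attack can trap traffic forever, and compare against the optimal attack for the actual traffic. If each hijacked node sees only its downstream network, the best worst-case ratio is exactly $k+1$, whereas the existing distributed heuristic can lose a factor $2^k$. If the adversary sees the whole network and fixes one next hop per hijacked node, the best worst-case ratio is $\Theta(k/\log k)$. If hijacked nodes may split traffic, it is still $\Omega(k/\log^3k)$, even in acyclic networks. If the attack is drawn at random and judged by its expected congestion, the best worst-case ratio falls to $\Theta(\sqrt k)$. The upper bounds are independent of the network size and are attained in polynomial or expected polynomial time.

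## I. Introduction

An adversary who controls routing decisions can overload a network by steering many flows onto one link. The Maestro attack, for example, uses a compromised BGP speaker for this purpose [2]. Which link is the best target depends on where the traffic enters. This information changes faster than the topology, and an operator may hope to keep it hidden.

Wu and Modiano [1] measure such attacks by the *no-loss throughput* $\lambda^*$, the largest arrival rate that overloads no link. They minimize $\lambda^*$ exactly under full information, and show that one next hop per hijacked node suffices. They also give a 2-approximation that needs only the network downstream of the $k$ hijacked nodes. That algorithm first measures live traffic, to learn what share of it first reaches each hijacked node. Their distributed heuristic takes no measurement, and can lose a factor $2^k$.

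In this paper, we ask what the measurement is worth. *How close to optimal can one attack be for all traffic patterns at once?*

We know of no earlier answer. Oblivious routing [3], [4] asks the opposite question, since it minimizes congestion and controls every node. Universal set cover [5] is the closest analogue of our single-hop case, and our greedy weights and finite-field example are in its spirit. In Markov decision processes with several objectives or with constraints, optimal policies are known to depend on the initial distribution [6], and Tercan and Ozay [7] bound this sensitivity for constrained processes. These works do not give the worst-case ratios studied here. Our main difficulty is that hijacked nodes may lie in series. Averaging two attacks node by node can then lose a factor exponential in the path length.

Our contributions are the following.

(i) *Distributed Attacks.* We give a downstream-only attack with ratio $k+1$. No downstream-only rule has a smaller worst-case ratio, even with shared randomness (Theorem 1).

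(ii) *Fixed Attacks.* Every network in our model has a single-next-hop attack with ratio $O(k/\log k)$, and this order is optimal (Theorems 2 and 3). For attacks that split traffic, we prove a lower bound of $\Omega(k/\log^3k)$. We do not determine the power of the logarithm in that case.

(iii) *Randomized Attacks.* A random attack achieves ratio $7\sqrt k+1$ for the expected congestion $\mathbb E[1/\lambda^*]$. This order is optimal already in single-hop networks (Theorems 4 and 5).

Section II defines the problem. Sections III, IV and V treat the three kinds of attack. The Appendix proves Theorem 3.

## II. Network Model and Problem Definition

### A. Network Model

The network is a directed graph $(\mathcal V,\mathcal E)$ with one destination and link capacities $c_e\in(0,\infty]$. Each normal node divides its traffic among its outgoing links in fixed ratios. The adversary controls a set $\mathcal V_A$ of $k$ nodes, and an *attack* $\mathbf x$ specifies their dispatch ratios. An attack is *pure* if every hijacked node uses a single next hop.

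Cycles are allowed, but we assume throughout that no attack can trap traffic. That is, if nothing is dropped, all traffic eventually reaches the destination. This is automatic in acyclic networks. A hijacked node that cannot load any link of finite capacity is irrelevant, and we treat it as normal. Logarithms are to base 2.

A *demand* is a vector $\mathbf b\ge0$, and traffic enters at node $v$ with rate $\lambda b(v)$. In the terms of [1], $\mathbf b$ gives the dispatch ratios of a meta source, up to scaling. Let $u_e^{\mathbf x}(v)$ be the flow on link $e$ divided by $c_e$, when one unit enters at $v$ and nothing is dropped. The *congestion* is

$$C(\mathbf x,\mathbf b)=\max_{e\in\mathcal E}\sum_{v}b(v)\,u_e^{\mathbf x}(v),$$

and the no-loss throughput is $\lambda^*=1/C(\mathbf x,\mathbf b)$. We write $C_{OPT}(\mathbf b)=\max_{\mathbf x}C(\mathbf x,\mathbf b)$.

### B. Problem Definition

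An attack $\mathbf x$ *has ratio $\rho$* if

$$C_{OPT}(\mathbf b)\le\rho\,C(\mathbf x,\mathbf b)\qquad\text{for every demand }\mathbf b.$$

Equivalently, $\lambda^*\le\rho\lambda^*_{OPT}$ for every demand.

A *randomized attack* is a distribution over attacks that does not depend on $\mathbf b$. Its ratio is defined with $\mathbb E[C(\mathbf x,\mathbf b)]$ in place of $C(\mathbf x,\mathbf b)$. This is the average peak utilization when the adversary redraws its attack over long time slots. It is a guarantee on $\mathbb E[1/\lambda^*]$, and gives no upper bound on $\mathbb E[\lambda^*]$.

An attack rule is *distributed* if each hijacked node computes its routing from the subnetwork reachable from it. The node sees the labels, links, capacities, default routing and hijacked nodes of that subnetwork.

### C. Link Weights

From now on, functions such as $u_e^{\mathbf x}$ are vectors indexed by $\mathcal V_A$, and inequalities between them are coordinatewise.

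Follow one unit of traffic from $v\in\mathcal V_A$ until it next arrives at a hijacked node or the destination. Let $d_e^{\mathbf x}(v)$ be the utilization it causes on $e$, and let $P^{\mathbf x}(v,z)$ be the fraction that arrives at $z\in\mathcal V_A$. Both depend on $\mathbf x$ only through the routing at $v$. Since traffic cannot be trapped, $(P^{\mathbf x})^n\to0$.

For link weights $w\ge0$, put $|w|=\sum_ew_e$, $u_w=\sum_ew_eu_e$ and $d_w=\sum_ew_ed_e$. We identify a link with its unit weight vector, and omit superscripts when the attack is clear. Then

$$u_w=d_w+Pu_w.\tag{1}$$

Define

$$h_w(v)=\max_{\mathbf x}u_w^{\mathbf x}(v),\qquad H(v)=\max_eh_e(v)>0,$$

and let $e(v)$ be a link attaining $H(v)$. Note that $h_w$ is monotone and homogeneous in $w$.

Maximizing $u_w$ is a finite Markov decision problem in which every policy terminates. For such a problem, Bellman's equation has a unique solution, which is the optimal value and can be found by linear programming. Choosing a maximizing action in every state is optimal from all states at once [8]. This gives part (a) below.

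**Lemma 1.** *(a) For every $w\ge 0$, one can compute in polynomial time a pure attack $\mathbf x^w$ under which $u_w=h_w$. Every attack satisfies $h_w\ge d_w+Ph_w$, with equality at each node where it agrees with $\mathbf x^w$.*

*(b) Fix an attack, a real vector $g$ and a set $B\subseteq\mathcal V_A$. If $g\le d_w+Pg$ on $B$ and $g\le u_w$ outside $B$, then $g\le u_w$ everywhere.*

*Proof of (b).* By (1), $\delta=(g-u_w)^+$ satisfies $\delta\le P\delta$. Hence $\delta\le P^n\delta\to0$. ∎

Given a demand, let $R(v)$ be the amount of traffic whose first hijacked node is $v$. Up to scaling, this is the quantity measured in [1]. We use it only in the analysis.

**Lemma 2.** *Every attack, demand and weight vector satisfy*

$$C_{OPT}(\mathbf b)\le C(\mathbf x,\mathbf b)+\max_e\langle R,h_e\rangle,\qquad \langle R,u_w^{\mathbf x}\rangle\le|w|\,C(\mathbf x,\mathbf b).\tag{2}$$

*In particular, suppose that for every link $e$ there is a $w\ge0$ with $|w|\le W$ and $h_e\le u_w^{\mathbf x}$. Then $\mathbf x$ has ratio $W+1$.*

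*Proof.* The utilization of $e$ is $\beta_e+\langle R,u_e^{\mathbf x}\rangle$, where $\beta_e\ge0$ comes from traffic that has not yet met a hijacked node. The term $\beta_e$ does not depend on the attack, and each of the two terms is at most $C(\mathbf x,\mathbf b)$. Both inequalities follow. Combining them gives the last claim. ∎

## III. Distributed Attacks

In this section, we determine the best worst-case ratio of a distributed rule.

In the heuristic of [1], each node maximizes the congestion caused by its own traffic. Successive nodes can then abandon one another's targets, and the losses multiply. We instead score each stretch between hijacked nodes by its most utilized link, and maximize the sum of the scores. All nodes agree on how to optimize this additive objective.

> **Algorithm 1: Distributed attack.**
>
> 1. For each link $a$ leaving a hijacked node $v$, let $r(a)=\max_ed_e(v)$ and $P_a=P(v,\cdot)$, both evaluated with $v$ sending everything on $a$.
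> 2. Solve $\Psi(v)=\max_{a\text{ leaving }v}\{r(a)+\langle P_a,\Psi\rangle\}$.
> 3. Each node uses a maximizing link, breaking ties by label.

Step 2 is a Bellman equation. Its restriction to the nodes reachable from $v$ is a closed system with a unique solution. Hence $v$ can compute its decision in polynomial time from its downstream network.

**Theorem 1.** *Algorithm 1 outputs a pure attack with ratio $k+1$. No distributed rule guarantees a smaller ratio, even in single-hop networks and with shared randomness.*

*Proof.* Fix a link $e$. Under $\mathbf x^e$ we have $h_e=d_e+Ph_e$ and $\Psi\ge d_e+P\Psi$. Thus $h_e-\Psi\le P^n(h_e-\Psi)\to0$, so $h_e\le\Psi$.

For each hijacked node, take a link attaining the score $r(a)$ of its chosen next hop. Let $w$ be the sum of these $k$ links. Under the output attack, $\Psi\le d_w+P\Psi$. Lemma 1(b) gives $h_e\le\Psi\le u_w$, and Lemma 2 gives ratio $k+1$.

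For the lower bound, take $k$ hijacked ingress nodes. Join each to one common egress node and to $n-1$ egress nodes of its own. Add a normal ingress node that sends everything to the common egress node. All service rates and all arrival rates equal 1, so $C_{OPT}=k+1$.

Label the egress nodes uniformly at random. Given the view of a hijacked node and the shared random bits, the common egress node is equally likely to be any of its $n$ neighbors. The common node therefore has expected load $1+k/n$, and it always carries a maximum load. So some labeling has expected congestion at most $1+k/n$. Let $n\to\infty$. ∎

## IV. Fixed Attacks with Global Topology

We now let the adversary see the whole network, though not the demand. This defeats the example of Theorem 1, because the common egress node becomes visible. We show that the worst-case ratio nevertheless remains almost linear in $k$.

### A. Lower Bounds

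**Theorem 2.** *Let $\rho\ge2$ be an integer and let $m=\lfloor\log\rho\rfloor+1$.*

*(a) There is an acyclic network with $4\rho m$ hijacked nodes in which no pure attack has ratio $\rho$.*

*(b) There is an acyclic network with $4\rho m^3$ hijacked nodes in which no fixed attack has ratio $\rho$.*

*Both statements hold even if all traffic enters at a single unknown node. Hence the worst-case ratio is $\Omega(k/\log k)$ for pure attacks and $\Omega(k/\log^3k)$ for arbitrary fixed attacks.*

The construction is a cascade. To serve their own traffic, the nodes of one level must give up part of a common target. This makes the common target less attractive to the next level, which is then forced to do the same.

*Proof.* Let $q=1$ in case (a) and $q=m$ in case (b), and let $L=qm$. There are normal nodes $s_0,\dots,s_L$. Node $s_0$ has a single link, of capacity 1, to the destination. For $1\le i\le L$, level $i$ consists of $4\rho$ disjoint chains

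$$v_1\to v_2\to\dots\to v_q\to\text{destination}$$

of hijacked nodes, connected as follows.

- The last link of each chain is its *private link*, and has capacity $2^i/(4\rho)$.
- Each $v_j$ also has a *side link* to a normal node. That node sends the fraction $a_j=(q+1-j)/q$ to $s_{i-1}$, and the rest to the destination.
- Node $s_i$ divides its traffic equally among the $4\rho q$ hijacked nodes of level $i$.

All other capacities are infinite. There are $4\rho q^2m$ hijacked nodes.

Suppose that an attack, pure in case (a), has ratio $\rho$ for single-node demands. Write $C(v)$ for its congestion when one unit enters at $v$. We prove by induction that $C(s_i)\le2^{-i}$. This holds for $i=0$.

Consider a chain of level $i$, and let $x_j$ be the fraction that $v_j$ sends along the chain. Then

$$C(v_1)\le\max\Big\{4\rho\,2^{-i}\prod_jx_j,\ C(s_{i-1})\Big\}.$$

On the other hand, $C_{OPT}(v_1)\ge4\rho\,2^{-i}$, so $C(v_1)\ge2^{2-i}>C(s_{i-1})$. It follows that $\prod_jx_j\ge1/\rho$.

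The mean of the $x_j$ is therefore at least $1/2$. In case (a), this is because purity forces $x_1=1$. In case (b), the arithmetic mean is at least the geometric mean, which is at least $\rho^{-1/m}>1/2$.

Let $y_j$ be the fraction of the traffic at $v_j$ that reaches $s_{i-1}$, and put $y_{q+1}=a_{q+1}=0$. Backward induction gives

$$y_j=(1-x_j)a_j+x_jy_{j+1}\le(1-x_j)a_j+x_ja_{j+1}=a_j-\frac{x_j}{q}.$$

The mean of the $a_j$ is $(q+1)/(2q)$, so the mean of the $y_j$ is at most $1/2$. Thus at most half of the traffic at $s_i$ reaches $s_{i-1}$. Each private link of level $i$ carries at most the fraction $1/(4\rho)$ of that traffic. Hence

$$C(s_i)\le\max\{2^{-i},\,C(s_{i-1})/2\}\le2^{-i},$$

which completes the induction.

The attack that uses only side links shows that

$$C_{OPT}(s_L)\ge2^{-L}(1+1/q)^{qm}\ge2^{m-L}>\rho\,C(s_L).$$

This is a contradiction. ∎

**Remark.** When the demand is known, splitting never helps [1]. Here it can help greatly. In the network of case (a), let each hijacked node send the fraction $1/(L+1)$ on its private link. Along any path, the dispatch ratios of hijacked nodes then have product at least $1/(3(L+1))$. This attack has ratio $O(\log k)$, which is why case (b) needs longer chains.

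### B. An Order-Optimal Pure Attack

We first find small weights that account for every link that many hijacked nodes would like to target.

**Lemma 3.** *For every integer $K\ge2$, one can compute in polynomial time weights $\nu_0$ with $|\nu_0|\le(k/K)(2+\log K)$ and the following property. For every $\nu\ge\nu_0$, the vector $\Phi=h_\nu$ and the sets*

$$S_e=\{v\in\mathcal V_A:h_e(v)\ge2\Phi(v)\}$$

*satisfy:*

*(i) $H\le K\Phi$;*

*(ii) $|S_e|<K$ for every link $e$;*

*(iii) each node lies in $S_{e(y)}$ for at most $K^2$ nodes $y\in\mathcal V_A$.*

*Proof.* Increasing $\nu$ increases $\Phi$ and shrinks every $S_e$. So each property persists once it holds. Start with $\nu=\frac1K\sum_ve(v)$, which gives (i).

While some $|S_e|\ge K$, add weight 1 to $e$. Afterwards $\Phi\ge h_e$, so $\Phi$ has at least doubled on the old set $S_e$. A node of $S_e$ has $H/K\le\Phi\le H/2$, so each node takes part in at most $\log K$ steps. Property (ii) therefore holds after at most $(k/K)\log K$ steps.

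Now $\sum_y|S_{e(y)}|\le kK$, so at most $k/K$ nodes violate (iii). For each such node $v$, add weight 1 to $e(v)$. Then $\Phi(v)\ge H(v)$, and $v$ lies in no $S_e$. Let $\nu_0$ be the result. ∎

The attack $\mathbf x^\nu$ serves a node well unless its $H$ is much larger than its $\Phi$. The remaining nodes must pursue other targets, and we have to keep this from starting a cascade.

Algorithm 2 does so by also giving weight to their targets. A node is expensive only when $H/\Phi$ is near a threshold. Trying $\Theta(\log k)$ thresholds therefore brings the total cost down to $O(k/\log k)$. The traffic of these nodes may still disperse among many targets. To catch enough of it, we reserve a few disjoint zones, each devoted to one link.

> **Algorithm 2: Pure oblivious attack.** Let $K=\lfloor k^{1/16}\rfloor$ and $J=\lfloor\frac12\log K\rfloor$. If $k$ is below a suitable absolute constant, run Algorithm 1 instead.
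>
> 1. *Threshold.* Take $\nu_0$ from Lemma 3. For each $\nu=2^j\nu_0$ with $0\le j<J$, put $\Phi=h_\nu$ and $U=\{y:H(y)\ge6\Phi(y)\}$. For $y\in U$, put $\alpha_y=2\Phi(y)/H(y)$. Keep the $j$ that minimizes $\sum_{y\in U}\alpha_y$.
> 2. *Provisional attack.* Put $Z(v)=\max\{\Phi(v),\max_{y\in U}\alpha_yh_{e(y)}(v)\}$. If $Z(v)=\Phi(v)$, node $v$ routes as in $\mathbf x^\nu$. Otherwise it picks a maximizing $y$, sets $f(v)=e(y)$, and routes as in $\mathbf x^{f(v)}$.
> 3. *Zones.* For each $y\in\mathcal V_A$, choose $\gamma_y\in\{2,2+\frac1K,\dots,3-\frac1K\}$ so that no node has $h_{e(y)}/\Phi$ in $(\gamma_y,\gamma_y+\frac1K]$. Put $F_y=\{v:h_{e(y)}(v)>\gamma_y\Phi(v)\}$.
> 4. *Reservation.* Choose a set $T$ with pairwise disjoint zones by Lemma 5 of the Appendix. For each $y\in T$, replace the routing on $F_y$ by that of $\mathbf x^{e(y)}$.

Step 3 is possible because there are $K$ disjoint intervals and $|S_{e(y)}|<K$.

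**Theorem 3.** *For $k\ge2$, Algorithm 2 runs in expected polynomial time and always outputs a pure attack with ratio $O(k/\log k)$.*

The proof is in the Appendix. We have not optimized the constants, and the improvement over $k+1$ is asymptotic.

### C. Parallel Hijacked Nodes

The lower bounds of Theorem 2 need hijacked nodes in series. Following [1], call the hijacked nodes *parallel* if no traffic can pass through two of them, or through one of them twice. The ingress nodes of a single-hop network are an example.

**Corollary 1.** *For $k\ge2$ parallel hijacked nodes, some fixed attack has ratio $O(\sqrt{k\log k})$.*

*Proof.* Take $K=\lceil\sqrt{k\log k}\,\rceil$ and $\nu=\nu_0$ in Lemma 3. Let each $v$ send half of its traffic as in $\mathbf x^\nu$ and half as in $\mathbf x^{e(v)}$. Since $P=0$, we have $u_\nu\ge\Phi/2$ and $u_{e(v)}(v)\ge H(v)/2$. Thus $h_e\le u_w$ for $w=4\nu+2\sum_{v\in S_e}e(v)$. Lemma 2 gives ratio $4|\nu|+2K+1$. ∎

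## V. Randomized Attacks

In this section, we show that hijacked nodes in series are no harder for a randomized attack than parallel ones, in the order of the worst-case ratio.

### A. An Attack with Ratio $O(\sqrt k)$

We use an approximately proportionally fair distribution over targets [10].

**Lemma 4.** *One can compute in polynomial time a distribution $\mu$ on links such that $\bar h=\sum_e\mu_eh_e$ is positive and $\sum_vh_e(v)/\bar h(v)\le2k$ for every link $e$.*

*Proof.* Start with $\mu=\frac1k\sum_ve(v)$, so that $\bar h\ge H/k$. If a link $e$ violates the bound, replace $\mu$ by $(1-\eta)\mu+\eta e$, where $\eta=1/(4k)$. This multiplies $\prod_v\bar h(v)$ by

$$\prod_v\Big(1-\eta+\eta\frac{h_e(v)}{\bar h(v)}\Big)\ge(1-\eta)^k\prod_v\Big(1+\eta\frac{h_e(v)}{\bar h(v)}\Big)\ge\frac34\cdot\frac32=\frac98.$$

Since $\bar h\le H$, the product can grow by at most a factor $k^k$. So there are $O(k\log k)$ steps. ∎

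> **Algorithm 3: Randomized attack.** Use one of three modes.
>
> 1. With probability $4/7$, draw $e$ from $\mu$ and use $\mathbf x^e$.
> 2. With probability $1/7$, draw $y\in\mathcal V_A$ uniformly and use $\mathbf x^{e(y)}$.
> 3. With probability $2/7$, put each hijacked node in a set $T$ independently with probability $p=1/\sqrt k$. Use $\mathbf x^w$ for $w=\sum_{y\in T}e(y)$.

For any given target, mode 1 accounts for all but $\sqrt k/2$ nodes. Mode 3 serves those nodes unless their traffic is drawn away to other targets. In that case, mode 2 does well.

**Theorem 4.** *Algorithm 3 has ratio $7\sqrt k+1$ in expected congestion.*

*Proof.* Fix a demand, and let $C_i$ be the expected congestion in mode $i$. Put $\tilde h=\frac1k\sum_yh_{e(y)}$. By (2),

$$C_1\ge\langle R,\bar h\rangle,\qquad C_2\ge\langle R,\tilde h\rangle.$$

Fix a link $e$, and let $S=\{v:h_e(v)>4\sqrt k\,\bar h(v)\}$. Lemma 4 gives $|S|\le\sqrt k/2$.

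In mode 3, every $v\in T$ has $u_w(v)=h_w(v)\ge H(v)$. Therefore

$$u_{e(v)}(v)\ge H(v)-\sum_{y\in T\setminus\{v\}}h_{e(y)}(v).$$

For $v\in S$, consider the event $T\cap S=\{v\}$. These events are disjoint, and each has probability $p(1-p)^{|S|-1}\ge p/2$. Conditioned on the event for $v$, the sum above has expectation at most $pk\,\tilde h(v)=\sqrt k\,\tilde h(v)$. The congestion is at least $R(v)u_{e(v)}(v)\ge0$, so

$$C_3\ge\frac p2\sum_{v\in S}R(v)\big(H(v)-\sqrt k\,\tilde h(v)\big).$$

Consequently,

$$\langle R,h_e\rangle\le4\sqrt k\,\langle R,\bar h\rangle+\sum_{v\in S}R(v)H(v)\le\sqrt k\,(4C_1+C_2+2C_3)=7\sqrt k\;\mathbb E[C].$$

Taking expectations in the first inequality of (2) completes the proof. ∎

### B. A Matching Lower Bound

**Theorem 5.** *For every $k\ge4$, there is a single-hop network with at most $k$ hijacked nodes in which no randomized attack has ratio below $\sqrt k/4$.*

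*Proof.* By Bertrand's postulate, there is a prime $q$ with $\sqrt k/2\le q\le\sqrt k$. The hijacked ingress nodes are the $q^2$ points of $\mathbb F_q^2$. The egress nodes are the $q^2$ nonvertical lines, each with service rate 1. Every point is joined to the lines through it.

Let the demand $\mathbf b_\ell$ put one unit on each point of the line $\ell$. Then $C_{OPT}(\mathbf b_\ell)=q$. Any other line meets $\ell$ in at most one point, so

$$C(\mathbf x,\mathbf b_\ell)\le1+\sum_{v\in\ell}x_{v\ell},$$

where $x_{v\ell}$ is the fraction that $v$ sends to $\ell$. All these fractions together sum to $q^2$. Hence, for every attack, the congestion averaged over $\ell$ is at most 2. For every randomized attack, some line therefore has expected congestion at most 2, and the ratio is at least $q/2$. ∎

## VI. Conclusion

We have quantified what a routing adversary loses by not knowing the traffic. The optimal worst-case ratio is $k+1$ for distributed rules, $\Theta(k/\log k)$ for fixed pure attacks, and $\Theta(\sqrt k)$ for randomized attacks judged by expected congestion. The traffic measurement in the 2-approximation of [1] therefore cannot be replaced by knowledge of the topology.

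Two questions remain open. For fixed attacks that split traffic, our bounds differ by a factor $O(\log^2k)$. For randomized attacks judged by $\mathbb E[\lambda^*]$, we have not determined the optimal order.

## Appendix: Proof of Theorem 3

By Theorem 1, we may assume that $k$ is large enough that $J\ge1$ and $\exp(-K/4)\le1/(4k)$. The sets $S_e$ refer to the weights $\nu$ kept in Step 1.

### A. The Provisional Attack

Over the $J$ choices in Step 1, the values $\alpha_y$ of a fixed node form a geometric progression with ratio 2. Each is at most $1/3$, so they sum to less than 1. The chosen $j$ therefore satisfies

$$\sum_{y\in U}\alpha_y\le\frac kJ,\qquad|\nu|\le\frac{k(2+\log K)}{\sqrt K}.\tag{3}$$

Put $w_1=\nu+\sum_{y\in U}\alpha_y\,e(y)$ and $\Delta=Z-\Phi\ge0$. The definitions and Lemma 3(i) give

$$Z\le K\Phi,\qquad\Delta\ge\Phi\ \text{ on }U,\qquad\Delta(v)>0\ \Rightarrow\ v\in F_v.\tag{4}$$

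For the last implication, note that $\Delta(v)>0$ forces $H(v)>3\Phi(v)$.

In the provisional attack, each node follows the value function that is largest there, an idea related to generalized policy improvement [9]. At node $v$, that function satisfies Lemma 1(a) with equality. It is at most $Z$ everywhere, and its weights are at most $w_1$. Hence

$$Z\le d_{w_1}+PZ.\tag{5}$$

Suppose that $\Delta(v)>0$, and let $y$ be the maximizer picked by $v$. Since $\Phi\ge P\Phi$,

$$\Delta(v)\le\alpha_yd_{f(v)}(v)+\sum_zP(v,z)\big(\alpha_yh_{f(v)}(z)-\Phi(z)\big).$$

Each bracket is at most $\Delta(z)$, and is negative when $z\notin S_{f(v)}$. Therefore

$$\Delta(v)\le d_{f(v)}(v)+\sum_{z\in S_{f(v)}}P(v,z)\,\Delta(z).\tag{6}$$

The last sum has fewer than $K$ terms, however widely the normal nodes spread the traffic.

### B. Tracing the Traffic

Fix $v\in U$, and continue with the provisional attack. Let $B\ni v$ be a set on which $\Delta>0$. Follow a unit of traffic from $v$ until it first arrives at a hijacked node outside $B$ or at the destination. Let $n_B(z)$ be its total flow through $z\in B$. Let $p_B(z)$ be the amount that stops at the hijacked node $z\notin B$.

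Put $\partial B=\bigcup_{z\in B}S_{f(z)}\setminus B$. Iterating (6) inside $B$ gives

$$\Delta(v)\le\sum_{z\in B}n_B(z)\,d_{f(z)}(z)+\sum_{z\in\partial B}p_B(z)\,\Delta(z).\tag{7}$$

The right side has at most $K|B|$ terms.

Start from $B=\{v\}$, and repeat the following while $|B|<K^{10}$. Choose a term of (7) that is at least $\Delta(v)/K^{11}$. If it belongs to the first sum, stop. Otherwise add its node $z$ to $B$. This node has $\Delta(z)>0$, so the process can continue.

Call the final set $B_v$, and say that it is *full* if $|B_v|=K^{10}$.

### C. Choosing the Zones

**Lemma 5.** *One can find in expected polynomial time a set $T\subseteq\mathcal V_A$ such that the zones $F_y$, $y\in T$, are pairwise disjoint, $|T|\le k/K^3$, and $T$ meets every full $B_v$.*

*Proof.* Call distinct nodes $y,y'$ adjacent if $F_y\cap F_{y'}\ne\emptyset$. Since $F_y\subseteq S_{e(y)}$, parts (ii) and (iii) of Lemma 3 show that all degrees are less than $K^3$.

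Mark each node independently with probability $1/(2K^3)$. Let $T$ consist of the marked nodes that have no marked neighbor. Their zones are disjoint, and each node belongs to $T$ with probability at least $1/(4K^3)$.

A ball of radius 2 contains at most $K^6$ nodes. So a full $B_v$ contains $K^4$ nodes at pairwise distance at least 3. Their closed neighborhoods are disjoint, so they belong to $T$ independently. Thus

$$\Pr[T\cap B_v=\emptyset]\le\exp(-K/4)\le\frac1{4k}.$$

By Markov's inequality, $|T|>k/K^3$ with probability at most $1/2$. All requirements therefore hold with probability at least $1/4$. They can be checked in polynomial time, so we repeat until they hold. ∎

### D. The Final Attack

From here on, $u$ refers to the output of Algorithm 2. Put

$$F=\bigcup_{y\in T}F_y,\qquad w=w_1+K^2\sum_{y\in T}e(y).$$

*Step 1: each reserved zone loads its target.* Let $y\in T$ and $g=h_{e(y)}-\gamma_y\Phi$. On $F_y$ the attack agrees with $\mathbf x^{e(y)}$, and $\Phi\ge P\Phi$, so $g\le d_{e(y)}+Pg$ there. Outside $F_y$ we have $g\le0$. Lemma 1(b) gives $u_{e(y)}\ge g$. By the choice of $\gamma_y$ and by (4),

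$$u_{e(y)}\ge\Phi/K\ge Z/K^2\qquad\text{on }F_y.\tag{8}$$

*Step 2: the weighted utilization is preserved.* On $F$, (8) gives $Z\le u_w$. Outside $F$ the routing is unchanged, so (5) still holds there. By Lemma 1(b),

$$u_w\ge Z\ge\Phi.\tag{9}$$

*Step 3: each $v\in U$ has a link $\ell(v)$ with $u_{\ell(v)}(v)\ge\Delta(v)/K^{13}$.* The terms of (7) depend on the attack only through the routing inside $B$. There are two cases.

Suppose that $B_v\cap F=\emptyset$. By (4), every node of $B_v$ lies in its own zone, so $B_v\cap T=\emptyset$. By Lemma 5, $B_v$ is not full. The tracing therefore stopped at a term of the first sum in (7). The reservation does not change this term, so its link $f(z)$ satisfies $u_{f(z)}(v)\ge\Delta(v)/K^{11}$.

Otherwise, let $z$ be the first node of $B_v$, in order of insertion, that lies in $F$. Say that $z\in F_y$ with $y\in T$. If $z=v$, the claim follows from (8). If not, let $B$ be the set just before $z$ was added. The routing on $B$ is unchanged, so

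$$u_{e(y)}(v)\ge p_B(z)\,u_{e(y)}(z)\ge\frac{p_B(z)\,\Delta(z)}{K^2}\ge\frac{\Delta(v)}{K^{13}}.$$

This proves the claim. Since $\Delta\ge\Phi\ge H/K$ on $U$, we obtain

$$H(v)\le K^{14}\,u_{\ell(v)}(v)\qquad\text{for }v\in U.\tag{10}$$

*Step 4: the ratio.* Fix any link $e$, and put

$$w'=6w+K^{14}\sum_{v\in S_e\cap U}\ell(v).$$

On $S_e\cap U$, (10) gives $h_e\le u_{w'}$. At every other node $h_e<6\Phi$, so (9) gives the same inequality. By (3), Lemma 3(ii) and Lemma 5,

$$|w'|\le6\Big(\frac{k(2+\log K)}{\sqrt K}+\frac kJ+\frac kK\Big)+K^{15}=O\Big(\frac{k}{\log k}\Big).$$

Lemma 2 now gives the stated ratio. Apart from the sampling in Lemma 5, the algorithm solves polynomially many linear programs and linear systems, so its expected running time is polynomial. ∎
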